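# A short proof of the tree-reweighted bound on the log partition function

Claude

*Autonomous unpublished manuscript*

### Abstract

Wainwright, Jaakkola and Willsky [12] showed that the tree-reweighted free energy has three properties: (i) *it is convex, with a unique minimizer;* (ii) *its minimum yields an upper bound on the log partition function;* and (iii) *no convex combination of tree-structured models with the same weights yields a better bound*. The original proof rests on Lagrangian and Legendre duality, and later proofs treat the three properties by separate arguments. We obtain all three from a single inequality along a line segment. The proof is self-contained, and uses no derivatives, multipliers, duality theorem or variational principle. Its only analytic ingredients are the inequality $\log u\le u-1$ and the existence of a minimum of a continuous function on a compact set.

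## 1 Introduction

The log partition function of a graphical model is hard to compute in general, so bounds on it are of considerable use. A standard upper bound [12, 13] comes from writing the model parameter as an average of tree-structured parameters, and averaging their log partition functions. The main result of [12], its Theorem 1, identifies the best such bound with the negative of the minimum of a convex free energy, and shows that the minimizer is unique. The proof there takes an optimal family of tree parameters, whose existence is referred to the theory of nonlinear programming. It then differentiates a Lagrangian, and applies Legendre duality and strong duality.

The shortest route to the full theorem that we know from later work joins three arguments.

* *The bound* follows from the exact variational principle and the fact that a tree entropy dominates the true entropy [e.g., 14, 2].
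* *Convexity* follows from conjugate duality on each tree [14], or from orienting the trees and using concavity of conditional entropy [4; see also 6, 8]. Uniqueness needs a further check of strictness.
* *Optimality* follows from Lagrange conditions. These can be imposed on the tree parameters [7], provided that a stationary point exists. They can also be imposed on the free energy [9, Lemma 1], provided that its minimizer avoids the boundary. In [4, Appendix C], this last fact is deduced from the duality theorem itself.

In this paper, we replace the three arguments by one. We write the free energy as the diagonal $\mathcal F(\mathbf T\mid\mathbf T)$ of a function that is affine in its first argument, and apply Gibbs' inequality along a line segment. Applying it at both ends gives strict convexity. Applying it at one end only, with the minimizer placed there, bounds every individual term of the partition sum. Summing these bounds gives the upper bound. They also force the minimizer to be positive, after which an optimal family of tree parameters can be written down.

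The devices involved are classical in other settings. The convexity step is the usual argument that a strictly proper scoring rule has a strictly concave entropy [10, 5]. Perturbing a minimizer along a segment is the method of Csiszár [1] and Topsøe [11] for information projections, extended to general losses in [5]. For a single tree, Fu et al. [3] identify the Bregman divergence of the negative Bethe entropy with a Kullback–Leibler divergence, which is close to our Lemma 2. Our contribution is to run this argument on pseudomarginals, which need not come from any joint distribution, and to show that it proves the whole theorem.

Section 2 fixes notation and proves two short lemmas. Section 3 proves the theorem, and then treats the choice of weights on the trees. Section 4 concludes.

## 2 Notation and set-up

Let $G=(V,E)$ be a connected simple graph on $N$ nodes, each carrying a variable $x_s$ in a set $\mathcal X$ of size $m$. Our vectors have one block $\theta_s(\cdot)$ for each node and one block $\theta_{st}(\cdot,\cdot)$ for each edge. For $\mathbf x\in\mathcal X^N$, let $\phi(\mathbf x)$ be the vector of indicators determined by

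$$\langle\phi(\mathbf x),\theta\rangle=\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t).$$

A real vector $\theta$ defines a log partition function and a distribution:

$$\Phi(\theta)=\log\sum_{\mathbf x}e^{\langle\phi(\mathbf x),\theta\rangle},\qquad p(\mathbf x;\theta)=e^{\langle\phi(\mathbf x),\theta\rangle-\Phi(\theta)}.$$

The model of interest has parameter $\theta^*$.

We set $\log0=-\infty$, and omit terms with coefficient zero from sums. For distributions $p$ and $q$ on a finite set, *Gibbs' inequality* states that

$$\sum_{\mathbf x}p(\mathbf x)\log q(\mathbf x)\le\sum_{\mathbf x}p(\mathbf x)\log p(\mathbf x),\qquad\text{with equality if and only if }q=p. \tag{1}$$

To see this, take $u=q(\mathbf x)/p(\mathbf x)$ in $\log u\le u-1$, which is strict for $u\ne1$, and average under $p$.

### 2.1 Convex combinations and the free energy

Fix a distribution $\vec\mu$ on the spanning trees $\mathcal T$ of $G$. Write $\mathbb E_{\vec\mu}$ for the average over trees, and $\mu_e$ for the probability that edge $e$ belongs to $\mathcal T$. A vector *respects* $\mathcal T$ if its blocks vanish on the edges outside $\mathcal T$. A family $\{\theta(\mathcal T)\}$ is *admissible* if each $\theta(\mathcal T)$ respects $\mathcal T$ and $\mathbb E_{\vec\mu}[\theta(\mathcal T)]=\theta^*$.

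Let $\mathbb C$ be the set of *pseudomarginals*: vectors $\mathbf T$ in which each $T_s$ is a distribution on $\mathcal X$, and each $T_{st}$ is a distribution on $\mathcal X^2$ with marginals $T_s$ and $T_t$. This set is compact and convex, and contains every $\phi(\mathbf x)$. The *tree-reweighted free energy* is the continuous function

$$\mathcal F(\mathbf T)\triangleq-\sum_{s\in V}H(T_s)+\sum_{(s,t)\in E}\mu_{st}\,I(T_{st})-\langle\mathbf T,\theta^*\rangle \tag{2}$$

on $\mathbb C$, where $H$ is entropy and $I$ is mutual information.

### 2.2 Tree distributions

For $\mathbf T\in\mathbb C$ and a spanning tree $\mathcal T$, put

$$p_{\mathcal T}(\mathbf x;\mathbf T)\triangleq\prod_{s\in V}T_s(x_s)\prod_{(s,t)\in\mathcal T}\frac{T_{st}(x_s,x_t)}{T_s(x_s)T_t(x_t)}, \tag{3}$$

read as zero if some $T_s(x_s)$ vanishes. The following facts are standard.

**Lemma 1.** *Equation (3) defines a probability distribution that depends continuously on $\mathbf T$. Its marginals are $T_s$ on the nodes and $T_{st}$ on the edges of $\mathcal T$. In particular, for every $\theta$ that respects $\mathcal T$,*

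$$\sum_{\mathbf x}p_{\mathcal T}(\mathbf x;\mathbf T)\,\langle\phi(\mathbf x),\theta\rangle=\langle\mathbf T,\theta\rangle. \tag{4}$$

*Proof.* Choose a root $r$ and draw $x_r$ from $T_r$. Moving outward, draw the value at each child $t$ of $s$ from $T_{st}(x_s,\cdot)/T_s(x_s)$. If $x_s$ has law $T_s$, then this rule is almost surely defined, $(x_s,x_t)$ has law $T_{st}$, and $x_t$ has law $T_t$. The marginals are therefore as claimed, and multiplying the probabilities of the draws gives (3). Continuity is clear where all $T_s(x_s)>0$, and elsewhere follows from $0\le p_{\mathcal T}(\mathbf x;\mathbf T)\le\min_sT_s(x_s)$. $\square$

### 2.3 Cross free energy

For $\mathbf T,\mathbf Q\in\mathbb C$, define

$$\mathcal F(\mathbf T\mid\mathbf Q)\triangleq\mathbb E_{\vec\mu}\Big[\sum_{\mathbf x}p_{\mathcal T}(\mathbf x;\mathbf T)\log p_{\mathcal T}(\mathbf x;\mathbf Q)\Big]-\langle\mathbf T,\theta^*\rangle. \tag{5}$$

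By Lemma 1, this is a continuous function of $\mathbf Q$ with values in $[-\infty,\infty)$.

Let $\lambda^{\mathcal T}(\mathbf Q)$ be the vector with blocks $\log Q_s$ on the nodes, $\log\frac{Q_{st}}{Q_sQ_t}$ on the edges of $\mathcal T$, and zero on the other edges. Entries at which $\mathbf Q$ vanishes are set to zero. Write $\lambda(\mathbf Q)=\mathbb E_{\vec\mu}[\lambda^{\mathcal T}(\mathbf Q)]$.

**Lemma 2.** *(a) If $\mathbf T$ vanishes wherever $\mathbf Q$ does, then*

$$\mathcal F(\mathbf T\mid\mathbf Q)=\langle\mathbf T,\lambda(\mathbf Q)-\theta^*\rangle.$$

*In particular, $\mathcal F(\mathbf T\mid\mathbf T)=\mathcal F(\mathbf T)$.*

*(b) We always have $\mathcal F(\mathbf T\mid\mathbf Q)\le\mathcal F(\mathbf T)$. If all $\mu_e>0$, equality holds only for $\mathbf Q=\mathbf T$.*

*Proof.* (a) If $p_{\mathcal T}(\mathbf x;\mathbf T)>0$, then all factors of $p_{\mathcal T}(\mathbf x;\mathbf Q)$ are positive, so its logarithm is $\langle\phi(\mathbf x),\lambda^{\mathcal T}(\mathbf Q)\rangle$. Now apply (4). For $\mathbf Q=\mathbf T$, the resulting expression is (2).

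(b) Apply (1) on each tree. Equality forces $p_{\mathcal T}(\cdot\,;\mathbf Q)=p_{\mathcal T}(\cdot\,;\mathbf T)$ for every $\mathcal T\in\operatorname{supp}(\vec\mu)$. By Lemma 1, $\mathbf Q$ and $\mathbf T$ then agree on every node and on every edge with $\mu_e>0$. $\square$

## 3 Optimal upper bounds

We first prove the main theorem, in which $\vec\mu$ is fixed, and then allow $\vec\mu$ to vary.

### 3.1 The bound for fixed $\vec\mu$

**Theorem 1 (Optimal upper bounds [12]).** *Let $\widehat{\mathbf T}$ be a minimizer of $\mathcal F$ on $\mathbb C$, which exists by compactness, and put $B=-\mathcal F(\widehat{\mathbf T})$.*

*(a) The function $\mathcal F$ is convex on $\mathbb C$. If all $\mu_e>0$, it is strictly convex, so that $\widehat{\mathbf T}$ is unique.*

*(b) We have $\Phi(\theta^*)\le B$.*

*(c) Every admissible family satisfies $\mathbb E_{\vec\mu}[\Phi(\theta(\mathcal T))]\ge B$, with equality if and only if*

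$$p(\cdot\,;\theta(\mathcal T))=p_{\mathcal T}(\cdot\,;\widehat{\mathbf T})\qquad\text{for all }\mathcal T\in\operatorname{supp}(\vec\mu). \tag{6}$$

*If all $\mu_e>0$, then $\widehat{\mathbf T}$ is strictly positive and some admissible family attains equality.*

**Remarks:** (1) Parts (a) and (b) contain the displayed statement of Theorem 1 in [12]. Part (c) is the optimality in its title, which is expressed there by Remark 2 and equation (7).

(2) Positivity of the $\mu_e$ is a standing assumption in [12], and uniqueness can fail without it. If $\theta^*=0$ and $\mu_{st}=0$, then any coupling of two uniform distributions can serve as $\widehat T_{st}$.

(3) For part (b) taken alone, the entropy argument of [14] is as short as ours. The saving is in the theorem as a whole: inequality (7) below gives (a) and (b), and also does the work of strong duality and of the boundary analysis in (c).

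*Proof of Theorem 1:* Take $\mathbf S,\mathbf T\in\mathbb C$ and $0<\epsilon<1$, and let $\mathbf Q=(1-\epsilon)\mathbf S+\epsilon\mathbf T$. Both $\mathbf S$ and $\mathbf T$ vanish wherever $\mathbf Q$ does, so Lemma 2 gives

$$\mathcal F(\mathbf Q)=(1-\epsilon)\,\mathcal F(\mathbf S\mid\mathbf Q)+\epsilon\,\mathcal F(\mathbf T\mid\mathbf Q)\;\le\;(1-\epsilon)\,\mathcal F(\mathbf S)+\epsilon\,\mathcal F(\mathbf T\mid\mathbf Q). \tag{7}$$

(a) In (7), use $\mathcal F(\mathbf T\mid\mathbf Q)\le\mathcal F(\mathbf T)$. This is strict when $\mathbf S\ne\mathbf T$ and all $\mu_e>0$.

(b) In (7), take $\mathbf S=\widehat{\mathbf T}$. Since $\mathcal F(\widehat{\mathbf T})\le\mathcal F(\mathbf Q)$, cancellation leaves $\mathcal F(\widehat{\mathbf T})\le\mathcal F(\mathbf T\mid\mathbf Q)$. Letting $\epsilon\to0$, we obtain

$$-B\le\mathcal F(\mathbf T\mid\widehat{\mathbf T})\qquad\text{for all }\mathbf T\in\mathbb C. \tag{8}$$

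For $\mathbf T=\phi(\mathbf x)$, every tree distribution $p_{\mathcal T}(\cdot\,;\mathbf T)$ is the point mass at $\mathbf x$. Hence (8) and concavity of the logarithm give

$$\langle\phi(\mathbf x),\theta^*\rangle-B\;\le\;\mathbb E_{\vec\mu}\big[\log p_{\mathcal T}(\mathbf x;\widehat{\mathbf T})\big]\;\le\;\log\mathbb E_{\vec\mu}\big[p_{\mathcal T}(\mathbf x;\widehat{\mathbf T})\big]. \tag{9}$$

Exponentiating and summing over $\mathbf x$ yields $e^{\Phi(\theta^*)-B}\le1$.

(c) For an admissible family, (1) and (4) give

$$\langle\widehat{\mathbf T},\theta(\mathcal T)\rangle-\Phi(\theta(\mathcal T))\le\sum_{\mathbf x}p_{\mathcal T}(\mathbf x;\widehat{\mathbf T})\log p_{\mathcal T}(\mathbf x;\widehat{\mathbf T}).$$

Averaging over trees shows that $\mathbb E_{\vec\mu}[\Phi(\theta(\mathcal T))]\ge B$, with equality exactly when (6) holds.

Now suppose that all $\mu_e>0$. The left side of (9) is finite, so $p_{\mathcal T}(\mathbf x;\widehat{\mathbf T})>0$ for every $\mathbf x$ and every $\mathcal T\in\operatorname{supp}(\vec\mu)$. Taking marginals shows that $\widehat{\mathbf T}$ is strictly positive.

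Put $\eta=\theta^*-\lambda(\widehat{\mathbf T})$. By Lemma 2(a), inequality (8) says that $\langle\mathbf T,\eta\rangle\le B=\langle\widehat{\mathbf T},\eta\rangle$ on $\mathbb C$. By positivity, both points $\widehat{\mathbf T}\pm\epsilon(\phi(\mathbf x)-\widehat{\mathbf T})$ lie in $\mathbb C$ for small $\epsilon>0$. Therefore

$$\langle\phi(\mathbf x),\eta\rangle=B\qquad\text{for all }\mathbf x. \tag{10}$$

Thus the vectors $\lambda^{\mathcal T}(\widehat{\mathbf T})$ already average to $\theta^*$, up to a vector $\eta$ that represents a constant function. It remains to share $\eta$ among the trees. For an edge $e=(s,t)$, fixing all other variables in (10) shows that $\eta_e(x_s,x_t)=u(x_s)+v(x_t)$ for some functions $u,v$. Let $\nu^e$ have blocks $\eta_e$ on $e$, $-u$ on $s$, $-v$ on $t$, and zero elsewhere, so that $\langle\phi(\mathbf x),\nu^e\rangle=0$ for all $\mathbf x$. Set

$$\widehat\theta(\mathcal T)=\lambda^{\mathcal T}(\widehat{\mathbf T})+\eta+\sum_{e\in E}\Big(\frac{\mathbf 1[e\in\mathcal T]}{\mu_e}-1\Big)\nu^e.$$

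The block of this vector on an edge $e\notin\mathcal T$ is $\eta_e-\eta_e=0$, and its average over trees is $\lambda(\widehat{\mathbf T})+\eta=\theta^*$. So the family is admissible. Finally, $\langle\phi(\mathbf x),\widehat\theta(\mathcal T)\rangle=\log p_{\mathcal T}(\mathbf x;\widehat{\mathbf T})+B$, whence $\Phi(\widehat\theta(\mathcal T))=B$ for every tree. $\square$

**Example 1 (A cycle on four nodes).** Take spins $x_s=\pm1$ on a four-cycle, with $\theta^*_s=0$ and $\theta^*_{st}(x_s,x_t)=Jx_sx_t$. Weight the four spanning trees equally, so that $\mu_e=3/4$. With $K=4J/3$, let $Q_s=1/2$ and $Q_{st}(x_s,x_t)=e^{Kx_sx_t}/(4\cosh K)$. Every block of $\lambda(\mathbf Q)-\theta^*$ is constant, so Lemma 2 gives, for all $\mathbf T\in\mathbb C$,

$$\mathcal F(\mathbf T)\ge\mathcal F(\mathbf T\mid\mathbf Q)=-4\log2-3\log\cosh K=\mathcal F(\mathbf Q).$$

Hence $\widehat{\mathbf T}=\mathbf Q$. For $J=1$, the bound is $B\approx4.895$, while $\Phi(\theta^*)\approx4.798$.

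### 3.2 Varying the distribution $\vec\mu$

By (2), the bound depends on $\vec\mu$ only through the vector $\boldsymbol\mu_e=(\mu_e)_{e\in E}$, so we write it as $B(\boldsymbol\mu_e)$. This vector ranges over the spanning tree polytope $\mathbb T(G)$, the convex hull of the indicator vectors of the spanning trees. The second theorem of [12] follows much as it does there.

**Theorem 2 (Jointly optimal bounds [12]).** *The function $B$ is convex on $\mathbb T(G)$ and attains its minimum. This minimum is an upper bound on $\Phi(\theta^*)$, and equals the infimum of $\mathbb E_{\vec\mu}[\Phi(\theta(\mathcal T))]$ over all $\vec\mu$ and all admissible families.*

*Proof of Theorem 2:* The function $B$ is a maximum of affine functions of $\boldsymbol\mu_e$ whose slopes $-I(T_{st})$ lie in $[-\log m,0]$. It is therefore convex and continuous, and has a minimum on the compact set $\mathbb T(G)$. Theorem 1(b) applies at every point of the polytope, including those with zero coordinates. By Theorem 1(c), no admissible family does better than $\min B$, and the value $B(\boldsymbol\mu_e)$ is achieved whenever all $\mu_e>0$. Such points are dense in $\mathbb T(G)$, since every edge lies in some spanning tree. $\square$

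## 4 Conclusions

Convexity, uniqueness, the upper bound and its optimality all come from inequality (7). The only property of trees used in Theorem 1 is that locally consistent marginals on a tree can be realized by sampling outward from a root. Neither the convexity of $\Phi$ nor the concavity of entropy is assumed.

Since trees enter only through the factorization (3), the same method is a natural candidate for the hypertree bounds suggested in [12], where the junction tree factorization would take its place. We have not pursued that extension here.
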